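# On recovering net survival beyond the end of follow-up from the life table under proportional excess hazards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Life tables used to estimate net survival include the cancer patients themselves. The correction of Komukai, Hattori and Rachet for the resulting bias needs an extrapolation of patient survival beyond the end of follow-up. We ask whether the life table can supply this unobserved survival. We consider a completely registered birth cohort of size $N$, with arbitrarily short follow-up and no causes of death. Non-cancer mortality is unknown and independent of the cancer.

Suppose that excess hazards are proportional across ages at diagnosis during follow-up. Then prevalence, life-years lost and the probability of cancer death are identified up to the last age of the life table, whatever happens after follow-up. Under regularity conditions they can be estimated at the rate $N^{-1/2}$.

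Suppose further that proportionality persists, that incidence and the age effect are smooth, and that incidence starts like $(\text{age})^{k-1}$. Then net survival is identified for all durations up to that age. For a baseline cumulative excess hazard of Hölder smoothness $\gamma\ge1$, the minimax rate in the supremum norm is $(\log N/N)^{\gamma/(2\gamma+2k-1)}$. A suitable jump in incidence at a known age in the second half of the life table improves the exponent to $(\gamma+k-1)/(2\gamma+4k-3)>1/4$, for durations that can be reached from that age. This rate is also optimal.

## 1 Introduction

Cancer registries often lack reliable causes of death. Survival from cancer is therefore measured by comparing patients with a life table of the general population (Ederer et al., 1961; Perme et al., 2012). The life table contains the patients, and its mortality exceeds the non-cancer mortality that it is meant to represent. Talbäck and Dickman (2011) and Ellison (2014) assessed the bias using additional information on patients or cancer deaths in the population.

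Komukai, Hattori and Rachet (2023) proposed a correction that needs only the registry, the life table and incidence rates. It involves the survival of every patient in the population, however long ago the diagnosis was made. As follow-up is limited, they extrapolated Kaplan–Meier curves log-linearly. Extrapolation is also the usual route to the loss in expectation of life (Andersson et al., 2013). However, a patient whose follow-up has ended is still counted in the life table, and so is that patient's death. This suggests reversing the correction. *Can long-term survival be read from the life table precisely because the patients were not removed from it?*

Related questions have been studied with other data. Bacchetti (1990) estimated the incubation period of AIDS by deconvolving population curves of infection and diagnosis, and Verdecchia et al. (2002) linked cancer incidence, survival and mortality by a similar convolution. We borrow this idea, but here the cancer deaths to be deconvolved are not observed. Hiabu et al. (2019) separated additive effects of age and duration, up to a constant, within follow-up. Abramovich et al. (2013) obtained minimax rates for Volterra deconvolution with a known smooth kernel and a directly observed noisy convolution, and Vareschi (2013) allowed a noisy kernel. To our knowledge, recovering survival beyond follow-up from all-cause mortality, with non-cancer mortality unspecified, has not been considered.

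In this paper, we give a positive answer for a completely registered cohort under the proportional excess hazards model (Sasieni, 1996). Proportionality during follow-up identifies non-cancer mortality, and with it several lifetime measures. Proportionality at all durations identifies the net survival curve, under conditions on incidence and the age effect. For smooth classes we determine the optimal rate of estimation, which deteriorates with the number of stages in the incidence law of Armitage and Doll (1954). We also show that a jump in incidence late in life, such as screening may produce, is worth exactly $k-1$ additional derivatives of the unknown curve.

The rest of the paper is organized as follows. Section 2 introduces the data, and Section 3 explains what the life table can and cannot add to them. Section 4 gives the assumptions, the identifying equations, the estimators and the lower bounds. Section 5 illustrates the results, and Section 6 discusses their limitations. The proofs of the rates are in the Appendixes.

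## 2 Cancer registry data with limited follow-up

### 2.1 Notation

Consider $N$ independent and identically distributed members of a birth cohort. Each has a potential age at diagnosis $t_D$, a time $T_E$ from diagnosis to cancer death, and a potential age at non-cancer death $t_P$. The age at death is $t_O=\min(t_P,t_D+T_E)$.

Let $f$ and $F$ be the density and distribution function of $t_D$. Write $S_P(a)=\Pr(t_P>a)$ and $S_E(t|u)=\Pr(T_E>t\mid t_D=u)$. Hazards and cumulative hazards are denoted by $\lambda$ and $\Lambda$ with the corresponding subscripts.

Fix a length of follow-up $\tau$ and a last age $\omega$, with $0<\tau<\omega$. A subject is registered if $t_D\le\omega$ and $t_D<t_P$. The registry records $t_D$ and the survival time $T_O=t_O-t_D$, censored at $\tau$. The life table records the $N$ values $\min(t_O,\omega)$, without linkage to the registry. Throughout we assume:

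**(A)** $t_P$ is independent of $(t_D,T_E)$. The functions $S_P$ and $S_E(\cdot|u)$ are continuous and equal to one at zero. Moreover, $f>0$ on $(0,\omega]$, $F(\omega)<1$ and $S_P(\omega+\tau)>0$.

The first part combines the usual independence of causes of death with the usual comparability of patients and non-patients. The density of registered diagnoses and the overall survival of patients are
$$n(u)=f(u)S_P(u),\qquad S_O(t|u)=S_E(t|u)\frac{S_P(u+t)}{S_P(u)}.\tag{1}$$
Put $S_L(a)=\Pr(t_O>a)$. We call a quantity *identified* if it is determined by the tables $n(u)$, $S_O(t|u)$ and $S_L(a)$ for $u,a\le\omega$ and $t\le\tau$. Functions of $u$ are understood up to null sets.

### 2.2 Quantities of interest

The net survival of registered patients is
$$S_E(t)=\int_0^\omega n(u)S_E(t|u)\,du\Big/\int_0^\omega n(u)\,du .$$
Let $Q(a)=\Pr(t_D+T_E\le a)$. We also consider
$$\alpha(a)=1-\frac{S_P(a)\{1-F(a)\}}{S_L(a)},\qquad \pi=\frac{\int_0^\omega S_P\,dQ}{\int_0^\omega n},\qquad \ell=\frac{\int_0^\omega(S_P-S_L)}{\int_0^\omega n}.$$
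These are the complete prevalence at age $a$, the probability that a patient dies of the cancer by age $\omega$, and the mean number of years before age $\omega$ that a patient loses to it. All three depend on survival after the end of follow-up.

## 3 Formulating the life table and revisiting extrapolation

By (A),
$$S_L(a)=S_P(a)\{1-Q(a)\},\qquad Q(a)=\int_0^a f(u)\{1-S_E(a-u|u)\}\,du.\tag{2}$$
This is the relation in equations (4) and (5) of Komukai et al. (2023), started at age zero. If the life table gave $S_P$, as is usually wished, none of the tables would involve $S_E(t|u)$ for $t>\tau$. The actual life table involves it through $Q$.

Some restriction is needed to use this information. Let $y(u,t)=n(u)S_O(t|u)$. The proportion of the cohort that is alive and under follow-up at age $a$ is
$$Y(a)=\int_{\max(0,a-\tau)}^a y(u,a-u)\,du .$$
Suppose that the excess hazard is a constant $\lambda_E>0$, that $\lambda_P$ exists, and that $e^{\lambda_E\omega}F(\omega)<1$. Let $m(a)\in[\lambda_P(a),\lambda_P(a)+\lambda_E]$ be the death rate among living subjects not under follow-up, with $m=\lambda_P$ after age $\omega$.

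Define a second model with non-cancer hazard $m$ and with $f(u)$ replaced by $n(u)\exp(\int_0^um)$. Let its excess hazard be $\lambda_P(u+t)+\lambda_E-m(u+t)$ for $t\le\tau$, and zero afterwards. The two models have the same $n$ and $S_O$. In both, $Z=S_L-Y$ solves
$$Z'(a)=-n(a)+y(a-\tau,\tau)I(a>\tau)-m(a)Z(a),\qquad Z(0)=1,$$
so they also have the same $S_L$. Thus the tables alone cannot distinguish a permanent excess hazard from cure at the end of follow-up.

## 4 Recovery of the net survival beyond the end of follow-up

### 4.1 Assumptions

Set $\delta=\tau/3$. We use the following conditions as stated in each result.

**(P-1)** $\Lambda_E(t|u)=r(u)\Lambda_0(t)$ for $t\le\tau$, where $r>0$ and $\Lambda_0$ are unknown finite functions and $\Lambda_0(\delta)=1$.

**(P-2)** The same holds for $t\le\omega$.

**(I)** $f(u)=u^{k-1}g(u)$ on $[0,\omega]$, for an integer $k\ge1$ and a positive function $g$.

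Condition (P-1) concerns only the period of follow-up. Condition (P-2) extends the age effect $r$ to later durations, but imposes no shape on the baseline $\Lambda_0$. Condition (I) holds for the Armitage–Doll model with $k$ stages.

### 4.2 Difference equation for $S_P$

**Theorem 1.** *Under (A) and (P-1), for any $\tau>0$, the functions $S_P,f,r,Q,\alpha$ on $[0,\omega]$, the function $\Lambda_0$ on $[0,\tau]$, and the numbers $\pi$ and $\ell$ are identified.*

*Proof.* Let $H=S_P(1-F)$ be the proportion alive and free of cancer. Up to age $\tau$, every living patient is under follow-up. Since $n/H=f/(1-F)$,
$$H(a)=S_L(a)-Y(a),\qquad S_P(a)=H(a)\exp\int_0^a\frac{n}{H}\qquad(a\le\tau).\tag{3}$$
This identifies $S_P$ on $[0,3\delta]$. By (1),
$$r(u)\Lambda_0(t)=\Lambda_O(t|u)-\Lambda_P(u+t)+\Lambda_P(u)\qquad(t\le\tau).\tag{4}$$
The right-hand side is known for $u\le\delta$ and $t\in\{\delta,2\delta\}$. Hence $\kappa=\Lambda_0(2\delta)$ is identified. Eliminating $r(u)$ between these two durations gives, for $u\le\omega$,
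$$\Lambda_P(u+2\delta)=\kappa\Lambda_P(u+\delta)-(\kappa-1)\Lambda_P(u)+\Lambda_O(2\delta|u)-\kappa\Lambda_O(\delta|u).\tag{5}$$
Applied recursively, (5) determines $\Lambda_P$ on $[0,\omega+2\delta]$. Equation (4) then gives $r$ by taking $t=\delta$, and gives $\Lambda_0$ on $[0,\tau]$ by taking $u\le\delta$. Finally, $f=n/S_P$ and $Q=1-S_L/S_P$. These determine $\alpha$, $\pi$ and $\ell$. ∎

Equation (5) compares patients at two stages of follow-up. It multiplies an error in $\Lambda_P(u+\delta)-\Lambda_P(u)$ by $\kappa-1$ at each step. Errors in the starting values are therefore damped when the baseline excess hazard is strictly decreasing.

### 4.3 Integral equation for $\Lambda_0$

Define
$$\varphi(u,x)=f(u)\{1-e^{-r(u)x}\},\qquad \mathcal K[\varphi,\Lambda](a)=\int_0^a\varphi(a-t,\Lambda(t))\,dt .$$
Under (P-2), equation (2) reads $Q=\mathcal K[\varphi,\Lambda_0]$. By Theorem 1, both $Q$ and $\varphi$ are identified.

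**Theorem 2.** *Assume (A) and (P-2). Suppose either that $r$ is constant, or that (I) holds and $g,r$ are positive and $k$ times continuously differentiable on $[0,\omega]$. Then $S_E(t|u)$ is identified for all $u,t\le\omega$, however small $\tau$ is.*

*Proof.* Write $*$ for convolution on the half-line. If $r$ is constant, then $Q=f*(1-S_E)$. Titchmarsh's (1926) theorem says that if $f*v=0$ on $[0,\omega]$ and zero is in the support of $f$, then $v=0$ almost everywhere on $[0,\omega]$. This proves the first case.

In the second case, $\partial_u^i\varphi(0,x)=0$ for $i<k-1$. Differentiating $k$ times gives the Volterra equation of the second kind
$$Q^{(k)}(a)=(k-1)!\,g(0)\{1-e^{-r(0)\Lambda_0(a)}\}+\int_0^a\partial_u^k\varphi(a-t,\Lambda_0(t))\,dt.\tag{6}$$
The difference $v$ of two continuous solutions satisfies $|v(a)|\le C\int_0^a|v|$. By Gronwall's inequality, $v=0$. ∎

### 4.4 Estimation by matching the empirical tables

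Let $\|w\|_I$ denote the supremum norm on $I$. Let $\|w\|_\beta$ denote the Hölder norm, which bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant of the last one with exponent $\beta-\lceil\beta\rceil+1$. Fix $k$, a constant $M>1$ and $\gamma\ge1$, and put $p=\lceil2\gamma\rceil+4k$. We use three classes of models $\theta=(S_P,f,S_E(\cdot|\cdot))$.

- $\Theta_1$ consists of the models satisfying (A), (P-1) and (I) with the following bounds. The quantities $S_P(\omega+\tau)$, $1-F(\omega)$, $g$ and $r$ are at least $1/M$. The quantities $\Lambda_0(\tau)$, $g$, $r$ and the total variations of $g$ and $r$ are at most $M$.
- $\Theta_2$ consists of the members of $\Theta_1$ that satisfy (P-2), $\lambda_P\le M$ and $\|\Lambda_0\|_\gamma\le M$ on $[0,\omega]$, and for which $g$ and $r$ have $p$ continuous derivatives bounded by $M$.
- $\Theta_3$ is defined like $\Theta_2$, except at a known age $a_0\in[\omega/2,\omega-\tau)$. The smoothness of $g$ and $r$ is required on each side of $a_0$ separately, up to the endpoints, and
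$$r(a_0+)\le r(a_0-),\qquad (gr)(a_0+)-(gr)(a_0-)\ge1/M.\tag{7}$$

Class $\Theta_1$ leaves survival after follow-up unrestricted. None of the classes requires $\lambda_P$ to be smooth. Condition (7) allows prognosis to improve at $a_0$, provided that the product of incidence and relative excess hazard jumps upwards.

Let $V(u,t)=\int_0^uy(s,t)\,ds$ for $u\le\omega$ and $t\le\tau$. The functions $S_L$, $Y$ and $V$ are probabilities of observable events. Denote the corresponding sample proportions by $\tilde S_L$, $\tilde Y$ and $\tilde V$. Put
$$\operatorname{osc}_h(w)=\sup_{|a-a'|\le h}|w(a)-w(a')|,\qquad \sigma(h)=(h\log N/N)^{1/2},$$
and define
$$d_1(\theta)=N^{1/2}\max\{\|\tilde S_L-S_L^\theta\|,\ \|\tilde Y-Y^\theta\|,\ \|\tilde V-V^\theta\|\},$$
$$d_2(\theta)=d_1(\theta)+\sup_{N^{-1/2}\le h\le1}\frac{\operatorname{osc}_h(\tilde S_L-S_L^\theta)+\operatorname{osc}_h(\tilde Y-Y^\theta)}{\sigma(h)} .$$
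A *minimum distance estimator* is a member of the class whose criterion is within one of the infimum. It can be chosen measurably from a countable subset whose functions $(S_L,Y,V)$ are uniformly dense. Hats denote quantities computed from this estimator.

**Theorem 3.** *Minimize $d_1$ over $\Theta_1$. Then, uniformly over $\Theta_1$,*
$$\|\hat S_P-S_P\|_{[0,\omega]}+\|\hat\alpha-\alpha\|_{[0,\omega]}+\|\hat S_E-S_E\|_{[0,\tau]}+|\hat\pi-\pi|+|\hat\ell-\ell|=O_P(N^{-1/2}).$$

For the curve beyond follow-up, write
$$\rho_N(\beta,j)=(\log N/N)^{\beta/(2\beta+2j-1)}.$$

**Theorem 4.** *(i) Minimize $d_2$ over $\Theta_2$. Then, uniformly over $\Theta_2$,*
$$\|\hat S_E-S_E\|_{[0,\omega]}=O_P\{\rho_N(\gamma,k)\}.$$
*(ii) Minimize $d_2$ over $\Theta_3$. Then, uniformly over $\Theta_3$,*
$$\|\hat S_E-S_E\|_{[0,\omega-a_0]}=O_P\{\rho_N(\gamma+k-1,k)\}.$$

The proofs are in Appendixes A and B. The exponent in (i) is that of Volterra deconvolution of degree $k-1$ (compare Abramovich et al., 2013). The unknown non-cancer mortality thus costs nothing in the rate.

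Part (ii) may be less expected. One might think that a jump in incidence gives the rate for $k=1$. But deaths at age $a_0+t$ of patients diagnosed near $a_0$ can be confused with deaths of patients diagnosed very young. The contribution of the latter is smoother by $k-1$ derivatives, and this is all that is gained.

### 4.5 Optimality of the rates

**Theorem 5.** *Assume (A) and (P-2) with $r\equiv1$. Let $f$ and $\lambda_P$ be fixed and known, with $\lambda_P$ bounded and bounded away from zero. Let $\Lambda_0$ range over the cumulative hazards with $\Lambda_0(\delta)=1$ and $\|\Lambda_0\|_\gamma\le M$, where $M$ exceeds the norm of $t\mapsto t/\delta$. Consider either of the following cases.*

*(i) $f\in C^k[0,\omega]$ and $f^{(i)}(0)=0$ for $i<k-1$. Put $\beta=\gamma$ and $b=\omega$.*

*(ii) $f$ is as in $\Theta_3$. Put $\beta=\gamma+k-1$ and $b=\omega-a_0$.*

*Then, for any $\tau\le t_1<t_2\le b$, there is $c>0$ such that*
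$$\liminf_{N\to\infty}\ \inf_{\hat S}\ \sup_{\Lambda_0}\ \Pr\{\|\hat S-S_E\|_{[t_1,t_2]}\ge c\,\rho_N(\beta,k)\}\ge\tfrac12,$$
*where the infimum is over all estimators based on the registry and the life table.*

The proof is in Appendix C. For sufficiently large $M$, the classes $\Theta_2$ and $\Theta_3$ contain submodels of these two types. Both rates in Theorem 4 are then minimax, including the logarithm.

## 5 Illustration

Suppose that $r$ is constant and that the incidence rate is a constant $\lambda_D$, so that $f(u)=\lambda_De^{-\lambda_Du}$. Then (6) has the explicit solution
$$S_E(t)=\frac{S_L(t)}{S_P(t)}\left\{1-\frac{\lambda_L(t)-\lambda_P(t)}{\lambda_D}\right\},\tag{8}$$
wherever the hazards exist. Net survival at any duration is read from the difference $\lambda_L-\lambda_P$, which is the very bias that corrections of life tables seek to remove.

The table gives the exponents of $\log N/N$ in the minimax rates for $\gamma=2$.

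| | $k=1$ | $k=3$ | $k=6$ | $k\to\infty$ |
|---|---|---|---|---|
| Smooth incidence | 2/5 | 2/9 | 2/15 | 0 |
| Jump at $a_0$ | 2/5 | 4/13 | 7/25 | 1/4 |

The simulations of Komukai et al. (2023) used exponential and log-normal ages at diagnosis. These two laws lie at opposite extremes for our problem. The exponential law has $k=1$. The log-normal density satisfies the condition of Theorem 5(i) for every $k$. With log-normal incidence and constant $r$, the curve beyond follow-up is therefore identified by Theorem 2, but it cannot be estimated uniformly over a Hölder ball at any polynomial rate.

## 6 Discussion

Under proportional excess hazards, the presence of patients in the life table is a source of information as well as of bias. It can replace extrapolation in the correction of net survival. Under the conditions of Section 4, it also reveals survival at durations that the registry never observes.

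These are large-sample results, and we have not studied computation or performance on data. The constants may be large. Equation (3) starts the recursion with the youngest patients, who are few for most cancers. Equation (8) shows that an error in non-cancer mortality is divided by the incidence rate. Small departures from comparability, which are a recognized concern (Smith, 2026), can therefore have large effects. The approach is most promising for common conditions, and for the lifetime measures of Theorem 3.

We assumed exact ages and complete registration from the age at which incidence begins. Independent loss to follow-up does not affect Theorems 1 and 2 if follow-up of length $\tau$ has positive probability, but we proved the rates only for a common $\tau$. Condition (P-2) cannot be checked against registry follow-up beyond $\tau$. Finally, our results on jumps do not cover $a_0<\omega/2$, or a change in the shape of $\Lambda_0$ caused by screening.

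## Appendix

For two models $\theta$ and $\theta^*$, write $\Delta w=w-w^*$. Put
$$\eta=\max(\|\Delta S_L\|,\|\Delta Y\|,\|\Delta V\|).$$
In Appendixes A and B, the positive constants $c$ and $C$ depend only on the class.

### A: Proof of Theorem 3

The proportions $\tilde S_L$, $\tilde Y$ and $\tilde V$ are empirical probabilities of rectangles in $(t_D,t_O)$ or $(t_D,T_O)$. Rectangles form a Vapnik–Chervonenkis class, so $d_1=O_P(1)$ at the true model, uniformly. By the triangle inequality, $\eta=O_P(N^{-1/2})$ for the true model and the estimator. It suffices to bound each error by $C\eta$ for arbitrary $\theta,\theta^*\in\Theta_1$.

Let $|w|_I=\sup_J|\int_Jw|$, where $J$ ranges over the subintervals of $I$. Call a function *regular* if its supremum norm and total variation are at most $C$. We use two facts.

- If $w_0$ is regular, integration by parts gives $|w_0w|_I\le C|w|_I$.
- Suppose that $z$ and $z^*$ are regular, with values in a fixed compact interval on which $\Phi$ is $C^2$. Then $\Delta\Phi(z)=w_0\Delta z$, where $w_0=\int_0^1\Phi'(z^*+s\Delta z)\,ds$ is regular.

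*Step 1.* We have $|\Delta n|_{[0,\omega]}\le2\eta$ and $\|\Delta H\|_{[0,\tau]}\le2\eta$. Since $H$ is monotone and at least $M^{-2}$, equation (3) gives $\|\Delta\Lambda_P\|_{[0,\tau]}\le C\eta$.

*Step 2.* Write $y(u,t)=u^{k-1}z(u,t)$, where $z(u,t)=g(u)S_P(u+t)e^{-r(u)\Lambda_0(t)}$. This function is regular in $u$ and at least $c$. We also have $|\Delta y(\cdot,t)|_{[0,\omega]}\le2\eta$ and $\Lambda_O(t|u)=\log z(u,0)-\log z(u,t)$. The two facts give, uniformly in $t\le\tau$,
$$|u^{k-1}\Delta\Lambda_O(t|u)|_{[0,\omega]}\le C\eta,\qquad|\Delta\Lambda_O(t|\cdot)|_{[\delta/2,\omega]}\le C\eta .$$

*Step 3.* Integrate (4) over $u\in[\delta/2,\delta]$ for $t=\delta$ and $t=2\delta$, and take the ratio. Steps 1 and 2 give $|\Delta\kappa|\le C\eta$. Now (5), used for $u\ge\delta$, gives
$$|\Delta\Lambda_P|_{[0,a+\delta]}\le C|\Delta\Lambda_P|_{[0,a]}+C\eta\qquad(\tau\le a\le\omega+\delta).$$
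Finitely many iterations yield $|\Delta\Lambda_P|_{[0,\omega+2\delta]}\le C\eta$.

*Step 4.* Use $f=ne^{\Lambda_P}$, then (4) with $t=\delta$, and then (4) integrated over $[\delta/2,\delta]$ with arbitrary $t\le\tau$. We obtain
$$|\Delta f|_{[0,\omega]}+|u^{k-1}\Delta r|_{[0,\omega]}+\|\Delta\Lambda_0\|_{[0,\tau]}\le C\eta.\tag{9}$$

*Step 5.* For $\tau\le a\le\omega$, equation (1) gives
$$Y(a)=S_P(a)B(a),\qquad B(a)=\int_{a-\tau}^af(u)e^{-r(u)\Lambda_0(a-u)}\,du\ge c.\tag{10}$$
Change $f$, $r$ and $\Lambda_0$ in $B$ one at a time. The function $u\mapsto\Lambda_0(a-u)$ is regular and $f=u^{k-1}g$, so (9) and the two facts give $\|\Delta B\|\le C\eta$. Together with Step 1, this proves $\|\Delta S_P\|_{[0,\omega]}\le C\eta$.

Since $\|\Delta F\|\le C\eta$ and $Q=1-S_L/S_P$, the bounds for $Q$, $\alpha$ and $\ell$ follow. The bound for $\pi$ follows by integration by parts, because $S_P$ and $Q$ are monotone. Finally, changing $n$, $r$ and $\Lambda_0$ one at a time gives
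$$|\Delta S_E(t)|\le C\{\eta+|\Delta\Lambda_0(t)|\}\qquad(t\le\tau).\tag{11}$$
This completes the proof. For $\Theta_2$ and $\Theta_3$, the same argument gives (11) for all $t\le\omega$. ∎

### B: Proof of Theorem 4

**B.1. Reduction to a deterministic bound.** In $\Theta_2$ and $\Theta_3$, the functions $S_P$ and $\Lambda_0$ are uniformly Lipschitz. By (2) and (10), so are $Q$ and $S_L$ on $[0,\omega]$, and $B$ and $Y$ on $[\tau,\omega]$.

The function $Y$ is the difference of the sub-distribution functions of the ages at entry to and exit from follow-up. These two ages and $t_O$ have bounded densities on $[0,\omega]$. Apply Bernstein's inequality to the $O(N^2)$ intervals with endpoints on a grid of mesh $1/N$, and approximate other intervals from inside and outside. With probability tending to one, the empirical error of every interval of length at most $h$ is at most $C\{\sigma(h)+\log N/N\}$, simultaneously in $h$. Hence $d_2=O_P(1)$ at the true model, uniformly.

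We may therefore fix $K$ and consider two members of the class satisfying
$$\eta\le KN^{-1/2},\qquad\operatorname{osc}_h(\Delta S_L)+\operatorname{osc}_h(\Delta Y)\le K\sigma(h)\quad(N^{-1/2}\le h\le1).\tag{12}$$
Constants may now depend on $K$, and $N$ is large. By (11), it suffices to bound $v=\Delta\Lambda_0$.

Put $\gamma'=\gamma+k-1$. We use only the bandwidths $h(\beta,j)=(\log N/N)^{1/(2\beta+2j-1)}$ with $(\beta,j)=(\gamma,k)$, $(\gamma,1)$ or $(\gamma',k)$. They lie in $[N^{-1/2},1]$ and satisfy $h^{-j}\sigma(h)=h^\beta=\rho_N(\beta,j)$.

On each smooth piece, apply the Landau–Kolmogorov inequality $\|G'\|\le C(\|G\|+\|G\|^{p/(p+1)}\|G^{(p+1)}\|^{1/(p+1)})$ to primitives of $\Delta f$ and $u^{k-1}\Delta r$. By (9),
$$\|\Delta f\|+\|u^{k-1}\Delta r\|\le C\epsilon,\qquad \epsilon=N^{-1/2+1/(2p+2)} .$$
Thus $\Delta\varphi$ and $\partial_x\Delta\varphi$ are bounded by $C\epsilon$ for $x\in[0,M]$. Since $2\beta+2j-1\le p$, each of our bandwidths satisfies $h\epsilon\le\sigma(h)$.

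**B.2. Removing the non-cancer mortality.** Define
$$U=\mathcal K[\varphi,\Lambda_0]-\mathcal K[\varphi,\Lambda_0^*]=\Delta Q-\mathcal K[\Delta\varphi,\Lambda_0^*].$$
We claim that, for each of our bandwidths,
$$\operatorname{osc}_h(U)\le C\sigma(h)\quad\text{on }[0,\omega].\tag{13}$$

First, $\mathcal K[\Delta\varphi,\Lambda_0^*](a)=\int_0^a\Delta\varphi(u,\Lambda_0^*(a-u))\,du$ has Lipschitz constant at most $C\epsilon$, because $\Lambda_0^*$ is Lipschitz. The same bound holds for the change in $B$ caused by changing $f$ and $r$. Second, the function
$$a\mapsto\int_0^{\min(a,\tau)}\{\varphi(a-t,\Lambda_0(t))-\varphi(a-t,\Lambda_0^*(t))\}\,dt$$
has Lipschitz constant at most $C\|v\|_{[0,\tau]}\le C\eta$. This is because $\partial_x\varphi$ is bounded and piecewise Lipschitz in $u$, with at most one jump.

On $[0,\tau]$ the last function equals $U$, which proves (13) there. On $[\tau,\omega]$ it is minus the change in $B$ caused by changing $\Lambda_0$. Hence $\Delta B$ has Lipschitz constant at most $C\epsilon$.

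By (2) and (10), $1-Q=S_LB/Y$ on $[\tau,\omega]$, an identity free of $S_P$. Therefore
$$-\Delta Q=\frac{S_L}{Y}\Delta B+\frac{B^*}{Y}\Delta S_L-\frac{B^*S_L^*}{YY^*}\Delta Y .$$
The three coefficients are bounded and Lipschitz. Thus (12) gives $\operatorname{osc}_h(\Delta Q)\le C\{h\epsilon+\sigma(h)\}$, and (13) follows.

**B.3. Local polynomial approximation.** For a function $w$ on a fixed interval, let $A_h(w)$ be the supremum, over subintervals of length $h$, of the uniform distance from $w$ to the polynomials of degree at most $p$. This functional is subadditive and bounded by $\|w\|$. Moreover,
$$A_h(w)\le Ch^\beta\|w\|_\beta\quad(\beta\le p),\qquad A_h(w_0w)\le C\{A_h(w)+h\|w\|\}\tag{14}$$
for bounded Lipschitz $w_0$. The first inequality is Taylor's theorem. The second follows by freezing $w_0$ on each subinterval. For $1\le j\le k$, we also have
$$\|w^{(j)}\|\le C\{h^{-j}\operatorname{osc}_h(w)+A_h(w^{(j)})\}.\tag{15}$$
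To see this, approximate $w^{(j)}$ on a subinterval by a polynomial and integrate $j$ times. This gives a polynomial $P$ with $|w-P|\le h^jA_h(w^{(j)})$. Markov's inequality bounds $|P^{(j)}|$ by $Ch^{-j}$ times the oscillation of $P$, which proves (15).

Next let $\psi(u,x)$ have $p$ bounded derivatives in $u$, each smooth in $x$ with bounded derivatives. Suppose that $\partial_u^i\psi(0,\cdot)=0$ for $i<j-1$, where $1\le j\le k$. Then
$$\mathcal K[\psi,\Lambda_0]^{(j)}(a)=\partial_u^{j-1}\psi(0,\Lambda_0(a))+\int_0^a\partial_u^j\psi(a-t,\Lambda_0(t))\,dt,\qquad\|\mathcal K[\psi,\Lambda_0]\|_{j+\gamma}\le C.\tag{16}$$
Indeed, the first term has bounded $\gamma$-Hölder norm. The integral has $\lceil\gamma\rceil$ bounded derivatives, since the boundary terms produced by differentiating it contain at most $\lceil\gamma\rceil-1$ derivatives of $\Lambda_0$.

**B.4. Smooth incidence.** Let $b=\omega$ for $\Theta_2$, and let $b=\omega-a_0\le a_0$ for $\Theta_3$. On $[0,b]$, only the first smooth piece of $\varphi$ enters $U$. By (16) and the mean value formula,
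$$U^{(k)}(a)=w_0(a)v(a)+\int_0^aw_1(a,t)v(t)\,dt .$$
Here $w_0\ge c$, and $w_0$ and $w_1$ are bounded and Lipschitz in $a$. Gronwall's inequality gives $\|v\|_{[0,b]}\le C\|U^{(k)}\|_{[0,b]}$. The integral term has Lipschitz constant at most $C\|v\|_{[0,b]}$. Hence (13)–(15) imply, on $[0,b]$,
$$\|v\|\le C\{h^{-k}\sigma(h)+A_h(v)+h\|v\|\}.\tag{17}$$
For $\Theta_2$, take $h=h(\gamma,k)$ and use $A_h(v)\le Ch^\gamma$. For large $N$, the last term of (17) is absorbed into the left-hand side. This proves (i).

**B.5. A jump in incidence.** For $\Theta_3$, extend $g$ and $r$ from $[0,a_0)$ to $[0,\omega]$ by their Taylor polynomials of degree $p$ at $a_0$. Let $\varphi_0$ be the resulting version of $\varphi$. Put $\varphi_1(u,x)=\varphi(a_0+u,x)-\varphi_0(a_0+u,x)$, using right limits at $u=0$. With $U_i=\mathcal K[\varphi_i,\Lambda_0]-\mathcal K[\varphi_i,\Lambda_0^*]$, we have
$$U(a_0+t)=U_0(a_0+t)+U_1(t)\qquad(0\le t\le b).$$
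By (16), $\|U_0\|_{k+\gamma}\le C$ and $\|U_1\|_{1+\gamma}\le C$. Applying (13)–(15) on $[a_0,\omega]$, with $j=1$ and $h=h(\gamma,1)$, gives $\|U'\|_{[a_0,\omega]}\le C\rho_N(\gamma,1)$.

Condition (7) implies $\partial_x\varphi_1(0,x)\ge c$ for $x\in[0,M]$. Differentiating $U_1$ therefore gives
$$w_2(t)v(t)=U'(a_0+t)-U_0'(a_0+t)-\int_0^tw_3(t,s)v(s)\,ds,$$
where $w_2\ge c$, and $w_2$ and $w_3$ are bounded and Lipschitz in $t$. Since $\|U_0'\|_{\gamma'}\le C$, inequality (14) yields, on $[0,b]$,
$$A_h(v)\le C\{\rho_N(\gamma,1)+h^{\gamma'}+h\|v\|\}.$$
Insert this in (17) with $h=h(\gamma',k)$. We obtain $\|v\|_{[0,b]}\le C\{\rho_N(\gamma,1)+\rho_N(\gamma',k)\}$. The first rate is no larger than the second, because $(2\gamma-1)(k-1)\ge0$. This proves (ii). ∎

### C: Proof of Theorem 5

**C.1. Alternatives.** Let $h=(\log N/N)^{1/(2\beta+2k-1)}$. Fix a nonzero smooth function $\xi$ supported in $(0,1)$. Choose $L\asymp1/h$ translates $\xi_j(t)=\xi((t-s_j)/h)$ with disjoint supports in $(t_1,t_2)$. Model $0$ has $S_E(t)=e^{-t/\delta}$, and model $j$ has $S_E(t)=e^{-t/\delta}-v_j(t)$ on $[0,\omega]$. The perturbations have a small amplitude $c_0>0$, on which the constants $c$ and $C$ below do not depend.

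In case (i), put $f_0=f$ and $v_j=c_0h^{\beta+k}\xi_j^{(k)}$.

In case (ii), write $f=f_0+f_1(\cdot-a_0)$. Here $f_0$ is the smooth extension from $[0,a_0)$, and $f_1$ vanishes for negative arguments. Let $w_j$ solve
$$f_0*w_j=-f_1*\xi_j^{(k)}\quad\text{on }[0,b].\tag{18}$$
Both sides vanish at zero with their first $k-1$ derivatives. Thus (18) is equivalent to
$$f_0^{(k-1)}(0)w_j+f_0^{(k)}*w_j=-f_1(0)\xi_j^{(2k-1)}-f_1'*\xi_j^{(2k-1)} .$$
As $f_0^{(k-1)}(0)>0$, the Neumann series gives $w_j=\mu*\xi_j^{(2k-1)}$ for a finite signed measure $\mu$ on $[0,b]$ that does not depend on $j$ or $N$. In particular, $w_j$ is smooth, vanishes near zero, and satisfies $\|w_j\|_\gamma\le Ch^{-(2k-1)-\gamma}=Ch^{-\beta-k}$. Extend it by zero to negative arguments, and put
$$v_j=c_0h^{\beta+k}\{\xi_j^{(k)}+w_j(\cdot-a_0)\}.$$

In both cases, $\|v_j\|_\gamma\le Cc_0$ and $v_j=0$ on $[0,\tau]$. For small $c_0$, all the models therefore belong to the stated class. Any two of the $L$ alternatives differ on $[t_1,t_2]$ by $c_0h^\beta\|\xi^{(k)}\|$ in the supremum norm.

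In case (ii), the terms of $f*v_j$ shifted by $a_0$ cancel by (18), and the term shifted by $2a_0\ge\omega$ vanishes on $[0,\omega]$. Hence, in both cases,
$$Q_j-Q_0=f*v_j=c_0h^{\beta+k}\{f_0^{(k-1)}(0)\xi_j+f_0^{(k)}*\xi_j\}.$$
By Young's inequality,
$$\int_0^\omega\{(Q_j-Q_0)'\}^2\le Cc_0^2h^{2\beta+2k-1}=Cc_0^2\frac{\log N}{N}.\tag{19}$$

**C.2. The unlinked life table.** The registry data have the same law in all the models. Condition on them, including the identities of the registered subjects. Let $m$ be the number of subjects whose death is not recorded in the registry. Their values $\min(t_O,\omega)$ are conditionally independent. Let $p_i^j$ be their densities in model $j$ with respect to $\nu$, which is Lebesgue measure on $[0,\omega)$ plus a unit mass at $\omega$. There are three possibilities.

- For an unregistered subject, the density is proportional to $\lambda_PS_P(1-F)$ on $[0,\omega)$ and to $S_P(\omega)\{1-F(\omega)\}$ at $\omega$. It does not depend on $j$ and lies between $c$ and $C$.
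- For a patient diagnosed at $u<\omega-\tau$ who survived follow-up, the density is zero before $u+\tau$ and lies between $c$ and $C$ afterwards.
- For the other surviving patients, the distribution is concentrated at $\omega$.

Consequently, $p_i^j\le C$, $p_i^j(\omega)\ge c$ and $|p_i^j-p_i^0|\le Cp_i^0$.

Given the registry, observing the life table is equivalent to observing these $m$ values in uniformly random order. Let $\Pi^j$ be their joint law, and let $\bar p^j=m^{-1}\sum_ip_i^j$. Theorem 1.2 of Han and Niles-Weed (2024) states that, for such a randomly permuted sample,
$$1+\chi^2\big(\Pi^j\,\|\,(\bar p^j)^{\otimes m}\big)\le(eD_1)^{D_2}.$$
Here $D_1$ is the supremum of $(\int\sqrt{qq'}\,d\nu)^{-2}$ over pairs of densities in the family. The constant $D_2$ is the supremum of $E\chi^2(q\,\|\,Eq)$ over random choices of $q$ from the family. The masses at $\omega$ bound $D_1$, and the bound $p_i^j\le C$ gives $D_2\le C(\omega+1)$.

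Put $\zeta_i=p_i^j-p_i^0$. Every marginal of $\Pi^j$ is $\bar p^j$, so the Kullback–Leibler divergence satisfies
$$\mathrm{KL}\big(\Pi^j\,\|\,(\bar p^0)^{\otimes m}\big)=\mathrm{KL}\big(\Pi^j\,\|\,(\bar p^j)^{\otimes m}\big)+m\,\mathrm{KL}(\bar p^j\,\|\,\bar p^0)\le C+\int\frac{(\sum_i\zeta_i)^2}{\sum_ip_i^0}\,d\nu.\tag{20}$$

Except with exponentially small probability, at least $cN$ subjects are unregistered, and the denominator is then at least a constant times $N$. On the exceptional event, the integral is at most $CN$.

Set $\zeta_i=0$ for subjects whose death is recorded in the registry. Then $\zeta_1,\dots,\zeta_N$ are bounded, independent and identically distributed. Their mean is the difference between the densities of $\min(t_O,\omega)$ in models $j$ and $0$. By (2), it equals $\{S_P(Q_j-Q_0)\}'$ on $[0,\omega)$, and $-S_P(\omega)(Q_j-Q_0)(\omega)$ at $\omega$. In view of (19), the expectation of (20) is at most
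$$C+CN\int(E\zeta_1)^2\,d\nu\le C+Cc_0^2\log N .$$

**C.3. Conclusion.** The reference law consists of the common law of the registry followed by $(\bar p^0)^{\otimes m}$, and does not depend on $j$. The last display therefore bounds the mutual information between a uniformly chosen $j\in\{1,\dots,L\}$ and the data. By Fano's inequality, every rule for selecting $j$ has average error probability at least
$$1-\frac{C+Cc_0^2\log N+\log2}{\log L}.$$
Since $\log L\ge c\log N$, this exceeds $1/2$ for small $c_0$ and large $N$. An estimator with error less than $c_0h^\beta\|\xi^{(k)}\|/2$ would select $j$ correctly. As $h^\beta=\rho_N(\beta,k)$, the theorem follows. ∎
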